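# Kernel PCA with $n^{1/4}$ Random Fourier Features: Lower Bounds and a Quasi-Analytic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Ullah, Mianjy, Marinov and Arora showed that, under exponential spectral decay, $O(\sqrt n\log n)$ random features give kernel PCA an excess risk of $\tilde O(n^{-1/2})$. We study how far this can be improved for the Gaussian kernel by any algorithm whose output is linear in the features. We show that $O(n^{1/4}\sqrt{\log n})$ features suffice, and that no exponent below $1/4$ works for all exponential decay rates. More generally, suppose the spectral tail beyond $N$ is at most $e^{-\varphi(N)}$. The minimax risk with $m$ frequencies and $n$ samples is then $m^{-r}$, where $\log r$ is determined, up to absolute constants, by $\int_{\log m}^{\min(m,\log n)}\varphi(s)s^{-2}ds$. The bounds do not depend on the dimension or the diameter of the data.

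## 1 Introduction

Random Fourier features (Rahimi and Recht, 2007) turn a kernel problem into a linear problem whose cost is governed by the number $m$ of sampled frequencies. How small $m$ can be for a given accuracy is therefore a basic question.

Ullah et al. (2018) studied this question for kernel principal component analysis (KPCA). They treat the random features as a sample from $L^2(\rho)$, where $\rho$ is the data distribution. They assume that the fourth-moment operator $C'$ of a feature has exponentially decaying eigenvalues, and show that PCA on the features has excess risk $\tilde O(1/m+1/\sqrt n)$. Sriperumbudur and Sterge (2022), who analyse the same method under other reconstruction errors, point out that this guarantee has no matching lower bound.

Work on neighbouring problems points in both directions. Avron et al. (2017) use the scarcity of large frequencies to prove a lower bound for spectral approximation of a kernel matrix. Their bound concerns equally weighted features, so it does not restrict an algorithm that refits arbitrary coefficients. Refitting can help a great deal. It gives squared error $\tilde O(m^{-2})$ for Nyström mean embeddings (Chatalic et al., 2022). It also gives superpolynomial rates for smooth targets on a fixed bounded domain (Ming and Yu, 2025, 2026), and for frequencies drawn from a law adapted to $\rho$ (Bach, 2017).

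We ask what ordinary Gaussian frequencies can achieve when only spectral decay and an eigengap are assumed. To our knowledge, neither a lower bound for arbitrary coefficients nor a rate beyond $\tilde O(m^{-2})$ was known in this setting.

| Algorithm | Reference | Samples | Features for risk $\tilde O(\epsilon)$ |
|---|---|---|---|
| RF-ERM, RF-Oja | Ullah et al. (2018) | $\epsilon^{-2}$ | $\tilde O(\epsilon^{-1})$ |
| Algorithm 1 | Corollary 4.3(a) | $\epsilon^{-2}$ | $\tilde O(\epsilon^{-1/2})$ |
| Every linear learner | Corollary 4.3(b) | $\epsilon^{-2}$ | at least $\epsilon^{-1/2+C\sqrt a}$ |
| Algorithm 1 | Corollary 4.3(d) | quasi-polynomial | $\log^{C/a}(1/\epsilon)$ |

*Table 1: Gaussian KPCA when the spectrum of $C'$ decays like $e^{-aj}$, for small fixed $a$.*

The paper makes three contributions.

1. We prove lower bounds for every algorithm that outputs linear combinations of the sampled features. They identify $1/4$ as the best exponent that can replace $1/2$ in the theorem of Ullah et al.
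2. We bound the minimax risk from both sides by the same integral of the decay profile. This gives a trade-off between samples and features.
3. We locate a threshold just below exponential decay. With unlimited data, spectral tails $\exp(-N/\log^qN)$ give risk $m^{-2+o(1)}$ for $q>1$ and superpolynomially small risk for $q\le1$.

Section 2 states the problem and Section 3 fixes notation. Section 4 presents the results and the main lemmas. The proofs are in the appendix.

## 2 Problem setup

Let $K(x,y)=\exp(-|x-y|^2/2)$ on $\mathbb R^d$, and let $\mu=\mathcal N(0,\mathrm{Id})$ be its spectral measure. Let $L$ be the integral operator of $K$ on $L^2(\rho)$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ sum to one, and we choose real orthonormal eigenfunctions $\psi_j$.

Ullah et al. (2018, Appendix B) identify rank-$k$ KPCA with maximizing $\operatorname{tr}(PL)$ over rank-$k$ projections in $L^2(\rho)$. The excess risk of a function space $V$ of dimension at most $k$ is

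$$\mathcal E_\rho(V)=\sum_{j\le k}\lambda_j-\operatorname{tr}(P_VL),$$

where $P_V$ is the orthogonal projection onto $V$ in $L^2(\rho)$. Their lifted output is a projection only up to an error $\tilde O(n^{-1/2})$. We always evaluate the exact projection onto the output's range.

Draw $\omega_1,\dots,\omega_m$ independently from $\mu$, and put

$$\mathcal F_m=\operatorname{span}\{\cos(\omega_l\cdot x),\ \sin(\omega_l\cdot x):l\le m\}.$$

The goal is to choose $V\subset\mathcal F_m$ with small excess risk, given $n$ independent samples from $\rho$.

## 3 Mathematical Preliminaries and Notation

**Fourier transforms.** We work in complex $L^2(\rho)$ and write $z_\omega(x)=e^{\mathrm i\omega\cdot x}$. Then $L=\mathbb E_\mu[z_\omega\otimes z_\omega]$. Put $G_m=\sum_{l\le m}z_{\omega_l}\otimes z_{\omega_l}$ and $g_h(\omega)=\langle h,z_\omega\rangle_\rho$. We have

$$|g_h|\le\|h\|_\rho,\qquad \langle Lh,h'\rangle_\rho=\int g_h\overline{g_{h'}}\,d\mu. \tag{1}$$

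**Spectral tails.** Let $\zeta(x)=\sqrt2\cos(\omega\cdot x+\vartheta)$, with $\omega\sim\mu$ and an independent uniform phase $\vartheta$. Following Ullah et al., $C'$ is the covariance operator of the random Hilbert–Schmidt operator $\zeta\otimes\zeta$. Write

$$\Lambda_N=\sum_{j>N}\lambda_j,\qquad \Lambda'_N=\sum_{j>N}\lambda_j(C').$$

Throughout, fix $k\ge1$, a gap $0<\Delta\le1/(25k)$, and an integer $N_*\ge2(k+1)^2$.

**Definition 3.1.** The class $\mathcal P_\varphi$ consists of the compactly supported distributions, in any dimension, with $\lambda_k-\lambda_{k+1}\ge\Delta$ and $\Lambda_N\le e^{-\varphi(N)}$ for all $N\ge N_*$. The class $\mathcal P'_\varphi$ is defined in the same way, with $2\Lambda'_N$ in place of $\Lambda_N$.

Lemma A.2 shows that $\mathcal P'_\varphi\subset\mathcal P_\varphi$. Ullah et al. use their hypothesis $\lambda_j(C')=\alpha^j$ only through its tail sums. It corresponds to $\mathcal P'_\varphi$ with $\varphi(s)=as$, for any $a<\log(1/\alpha)$ and $N_*$ large enough.

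**Definition 3.2.** A *profile* is a positive function $\varphi$ on $[N_*,\infty)$ such that $\varphi(s)\le s$, $\varphi(s)/s$ is nonincreasing, and $\varphi(s)/\sqrt s$ is nondecreasing.

In particular, $2\varphi(s)\le\varphi(4s)\le4\varphi(s)$.

**The key quantity.** For $m\le n\le\infty$, set

$$I(x,y)=\int_x^y\frac{\varphi(s)}{s^2}ds,\qquad J=I\big(\log m,\min(m,\log n)\big),\qquad \eta=\frac{\varphi(\log m)}{\log m}.$$

For $\log m\le x\le y$, the monotonicity assumptions give three facts.

- (I1) $I(x,y)\le\eta\log(y/x)$.
- (I2) $I(\log m,y)/\log(y/\log m)$ is nonincreasing in $y$.
- (I3) $I(\log m,y)\le1+\log^+(\varphi(y)/\log m)$, because $\varphi(s)\le\min(s,\varphi(y))$ for $s\le y$.

The constants $c,C$ are absolute. The terms $O(\cdot)$, $o(\cdot)$ and "large" may depend on $\varphi,k,\Delta,N_*$, but not on $n$, $d$ or $\rho$.

## 4 Main Results

The lower bounds apply to the following class of algorithms.

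**Definition 4.1 (Linear learner).** A linear learner knows the kernel, receives the frequencies and $n$ samples, and outputs a subspace $V\subset\mathcal F_m$ of dimension at most $k$. It may use randomness and unlimited computation. If $n=\infty$, it receives $\rho$ itself.

Let $\mathcal R(m,n)$ be the infimum of all $\epsilon$ for which some linear learner achieves $\mathcal E_\rho(V)\le\epsilon$ with probability at least $0.99$ for every $\rho\in\mathcal P_\varphi$. Define $\mathcal R'(m,n)\le\mathcal R(m,n)$ in the same way for $\mathcal P'_\varphi$.

Every efficient subspace learner of Ullah et al. is a linear learner. Our upper bounds use the following one, in which $\mathbf z(x)=m^{-1/2}(\cos\omega_l\cdot x,\sin\omega_l\cdot x)_{l\le m}$.

> **Algorithm 1** (radius $B$)
>
> 1. In one pass, compute the average $\hat C$ of $\mathbf z(x_i)\mathbf z(x_i)^\top$ and the average $\hat\Gamma$ of $K(x_{2i-1},x_{2i})\mathbf z(x_{2i-1})\mathbf z(x_{2i})^\top$. If $n=\infty$, use their expectations.
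> 2. Maximize $\hat F(W)=\operatorname{tr}[(2\,\mathrm{Id}-W^\top\hat CW)W^\top\hat\Gamma W]$ over $W\in\mathbb R^{2m\times k}$ with $\|W\|_F\le B$.
> 3. Output the span of the coordinates of $W^\top\mathbf z(\cdot)$.

**Theorem 4.2 (Main Theorem).** For every profile $\varphi$, all large $m$, and all $m\le n\le\infty$, the following hold.

(a) $\mathcal R(m,n)\ge m^{-2\exp(C(J+\sqrt\eta))}$. If $J+\sqrt\eta\le c$, the same bound holds for $\mathcal R'(m,n)$.

(b) $\mathcal R(m,n)\le m^{-\exp(cJ)/8}$.

(c) $\mathcal R(m,n)=O\big(N(m)/m^2+n^{-1/2}\big)$, where $N(m)=O(\log^2m)$ is the least integer $N\ge N_*$ with $\varphi(N)\ge\log m$.

Parts (a) and (b) are the main results. Writing $\mathcal R=m^{-r}$, they say that $cJ-C\le\log r\le CJ+C$. The lower bound already holds for finitely supported distributions on the line, while the upper bound holds in every dimension. Part (c) adapts the argument of Chatalic et al. (2022), and shows that the leading factor $2$ in (a) is exact.

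We first apply the theorem under the hypothesis of Ullah et al.

**Corollary 4.3 (Exponential decay).** Let $\varphi(s)=as$ with $a>0$. For large $n$ in (a)–(c), and large $m$ in (d):

(a) If $m=\lceil n^{1/4}\sqrt{\log n}\rceil$, then $\mathcal R'(m,n)=O(n^{-1/2})$.

(b) If $a\le c$ and $m\le n^{1/4-C\sqrt a}$, then $\mathcal R'(m,n)\ge n^{-1/2+\sqrt a}$.

(c) For every $a$ there is $c_a>0$ such that $m\le n^{c_a}$ implies $\mathcal R'(m,n)\ge n^{-0.4}/128$.

(d) If $n\ge e^m$, then $\mathcal R'(m,n)\le\exp(-m^{c\min(a,1)})$.

By (d), polylogarithmically many features already span an $n^{-1/2}$-optimal subspace. By (c), no linear learner can reliably find that subspace from $n$ samples.

**Corollary 4.4 (Threshold).** Let $\varphi$ be a profile.

(a) If $\varphi(s)=o(s)$ and $m=\lceil n^\beta\rceil$ with fixed $0<\beta\le1/4$, then $\mathcal R$ and $\mathcal R'$ are both $m^{-2+o(1)}$. Risk $O(n^{-1/2})$ therefore takes exactly $n^{1/4+o(1)}$ features.

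(b) $\mathcal R(m,\infty)$ decays faster than every power of $m$ if and only if $I(\log m,m)\to\infty$.

(c) If $\int^\infty\varphi(s)s^{-2}ds<\infty$, then $\mathcal R(m,\infty)$ and $\mathcal R'(m,\infty)$ are both $m^{-2+o(1)}$.

For example, Theorem 4.2 gives these rates.

| $\varphi(s)$ for large $s$ | $\mathcal R(m,\infty)$ |
|---|---|
| $s^\beta$ with $\frac12\le\beta<1$, or $s/\log^qs$ with $q>1$ | $m^{-2+o(1)}$ |
| $s/\log s$ | $\exp(-(\log m)^{1+\Theta(1)})$ |
| $as$ with $a\le1$ | $\exp(-m^{\Theta(a)})$ |

**Scope.** The hard distributions depend on $m$ and $n$, and their diameters grow. The guarantee of Ullah et al. does not depend on the diameter, so it covers them. We do not determine the exact exponent for a fixed $a$, and the lower bounds do not cover data-dependent frequencies or nonlinear outputs. Algorithm 1 serves to show tightness. It accumulates $O(m^2)$ numbers, but we make no claim about the running time of its nonconvex second step.

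**Bounding the risk from below.** Take $d=1$. With high probability all sampled frequencies lie in $[-t,t]$, where $t=\sqrt{2\log m}$. We choose $\rho$ so that some $g_h$ is tiny on this interval but has a sizeable Gaussian integral. Then $h$ is almost orthogonal to the sampled features, yet correlated with $\psi_1$. This use of missing frequencies follows Avron et al. (2017).

A learner might still reach $h$ with very large coefficients. To prevent this we add rare data points, a familiar device in lower bounds for linear regression. Put $\sigma=\pi/(4t)$, and let $\nu$ be uniform on $\{\sigma,2\sigma,\dots,m^8\sigma\}$. There are two cases.

- In the *sample-limited* case $\log n\le m$, set $\tau=1/(2n)$.
- In the *feature-limited* case $\log n>m$, set $\tau=e^{-m^9}$.

Let $g(\omega)=\sum_xa_xe^{-\mathrm i\omega x}$ be a finite sum with real $a_x=a_{-x}$. For $\theta>0$ and $D\in[4,5]$, define

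$$\rho=p_0\delta_0+\frac1{20k}\sum_{j=1}^{k-1}\delta_{jD}+\theta\sum_x|a_x|\delta_x+\mathbf 1_{\{\log n>m\}}\,\tau\nu,$$

where $p_0$ makes the total mass one. We call $\{0,D,\dots,(k-1)D\}$ the *head*. The *hard family* consists of $\rho$ and, in the sample-limited case, all $\rho_y=(1-\tau)\rho+\tau\delta_y$ with $y\in\operatorname{supp}\nu$.

**Lemma 4.5 (Reduction).** Suppose that $\gamma>0$ and

$$\theta\sum_x|a_x|\le\frac1{1000k},\qquad \int g\,d\mu\ge\gamma,\qquad g\ge-\frac\gamma{10},\qquad \max_{[-t,t]}|g|\le\frac{\tau^2\gamma}{10}.$$

For large $m$, every member of the hard family has eigengap at least $1/(25k)$. Every linear learner has, on some member, risk at least $\theta^2\gamma^2/128$ with probability at least $1/24$.

The function $g$ is built in stages. Each stage makes it smaller on a slightly shorter interval, using more frequencies with smaller coefficients.

**Lemma 4.6 (Construction).** Let $N_l=4^lN_0$ and $3\le b_l\le N_l$ for $0\le l\le R$, with $b_{l+1}\ge b_l+2$. Put $T=t\prod_{l=0}^R(1+b_l/N_l)$. There are real even trigonometric polynomials $d_l$, with frequencies in $\{j\sigma_l:|j|\le110N_l\}$, such that:

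1. $0\le d_0\le1$, and $d_0\ge1/2$ on $[T,2T]$;
2. $\|d_l\|_\infty\le6e^{-b_{l-1}}$ for $l\ge1$;
3. $g=d_0+\dots+d_R$ satisfies $|g|\le4e^{-b_R}$ on $[-t,t]$.

If $T\le2t$, then every $\sigma_l$ equals $\sigma$.

**Bounding the approximation error.** The upper bound reverses this process. Spectral decay forces every $g_h$ to be close to sparse exponential sums. If $g_h$ is small at the sampled frequencies, it is small on most of $\mathbb R^d$. We then extend this smallness along line segments, one scale at a time, until it reaches regions of extremely small Gaussian measure.

Extending smallness through successive approximations is a classical idea from quasi-analyticity; see Nazarov (1993) and Borichev, Nazarov and Sodin (2004). The integral $\int\varphi(s)s^{-2}ds$ is the Denjoy–Carleman integral of that theory. Nazarov, Sodin and Volberg (2003) obtained dimension-free estimates by reducing to segments. Our segments come from optimal transport.

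Fix $c_1=10^{-5}$ and $J_0=(\log8)/c_1$.

**Lemma 4.7 (Approximation Error).** Suppose $J\ge J_0$, and put $u=\frac14e^{c_1J}\log m$. There is $\kappa\in(0,1]$, depending only on $\varphi,m,n$ and satisfying $\kappa\ge n^{-1/8}$, such that for every $\rho\in\mathcal P_\varphi$, with probability $1-o(1)$,

$$L\preceq2e^{-u}(\mathrm{Id}+G_m/\kappa).$$

**Bounding the estimation error.** It remains to show that a good subspace can be learned when its coefficients are not too large.

**Lemma 4.8 (Estimation Error).** Fix the frequencies and $B\ge1$. Suppose $w_1,\dots,w_k\in\mathbb C^m$ satisfy

$$\sum_{j\le k}\Big\|\psi_j-\sum_lw_{jl}z_{\omega_l}\Big\|_\rho^2\le\epsilon\le\frac14,\qquad 4m\sum_{j\le k}|w_j|^2\le B^2.$$

Then Algorithm 1 has risk at most $\epsilon+CB^4/\sqrt n$ with probability at least $0.999$.

# Appendix

Appendix A collects structural results. Appendices B and C prove the lower and upper bounds, Appendix D proves the corollaries, and Appendix E contains two auxiliary lemmas. Throughout, $m$ is large.

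## A Preliminaries and Structural Results

**Lemma A.1.** If $\dim V\le k$, then

$$(\lambda_1-\lambda_{k+1})\operatorname{dist}^2(\psi_1,V)\le\mathcal E_\rho(V)\le\sum_{j\le k}\operatorname{dist}^2(\psi_j,V).$$

Moreover, $\mathcal E_\rho(V)\ge\lambda_k-\langle Lf,f\rangle$ for every unit vector $f\in V$.

*Proof.* Put $q_j=\|P_V\psi_j\|^2$. Then

$$\mathcal E_\rho(V)=\sum_{j\le k}\lambda_j(1-q_j)-\sum_{j>k}\lambda_jq_j,\qquad \sum_{j>k}q_j\le\sum_{j\le k}(1-q_j).$$

These give the two-sided bound. For the last claim, $V\cap f^\perp$ contributes at most $\sum_{j<k}\lambda_j$ to the trace. ∎

**Lemma A.2.**

(a) $\Lambda_N\le2\Lambda'_N$.

(b) For a finite set $S$, put $r(S)=|S+S|+|S-S|$. Then $\Lambda_{|S|}\le\rho(S^c)$ and $\Lambda'_{r(S)}\le8\rho(S^c)$.

(c) Always $r(S)\le2|S|^2$. If $S$ lies in the union of one point and an arithmetic progression with $P$ terms, then $r(S)\le7P$.

*Proof.* Identify $\zeta\otimes\zeta$ with the element

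$$\zeta(x)\zeta(y)=\cos(\omega\cdot(x-y))+\cos(\omega\cdot(x+y)+2\vartheta)$$

of $L^2(\rho\otimes\rho)$. Write $K_x=K(x,\cdot)$ in the RKHS of $K$.

(a) The second summand has mean zero given $\omega$. Hence $C'$ dominates its covariance, which has kernel $\frac12K(x+y,x'+y')$. It follows that

$$2\Lambda'_N\ge\min_{\dim H=N}\iint\operatorname{dist}^2(K_{x+y},H)\,d\rho(x)\,d\rho(y).$$

Translations are unitary on the RKHS, so the inner integral is at least $\Lambda_N$ for every $y$.

(b) For the first bound, project onto $\operatorname{span}\{K_x:x\in S\}$. For the second, the restriction of $\zeta\otimes\zeta$ to $S\times S$ has the form $F_1(x-y)+F_2(x+y)$. These functions form a fixed space of dimension at most $r(S)$. Since $|\zeta(x)\zeta(y)|\le2$, the remainder has squared norm at most $8\rho(S^c)$.

(c) The first bound is immediate. In the second case, $|S+S|\le3P$ and $|S-S|\le4P$. ∎

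**Lemma A.3 (Sparse approximation).** Let $\|h\|_\rho\le1$ and $N\ge1$. There is $p(\omega)=\sum_{j\le N}c_je^{-\mathrm i\omega\cdot x_j}$ with

$$\sum_j|c_j|\le2N,\qquad \|g_h-p\|_\mu^2\le6N\Lambda_N.$$

*Proof.* We use volume sampling (Deshpande et al., 2006). If $\operatorname{rank}L<N$, first replace $N$ by the rank.

The functions $e_x(\omega)=e^{-\mathrm i\omega\cdot x}$ have Gram kernel $K$ in $L^2(\mu)$. Put $\mathcal D(x_1,\dots,x_N)=\det[K(x_i,x_j)]$. By Fredholm's formula, $Z_N=\int\mathcal D\,d\rho^N$ equals $N!\,s_N$, where $s_N$ is the $N$th elementary symmetric function of the eigenvalues. Also $s_{N+1}\le s_N\Lambda_N$.

Draw the points with density $\mathcal D/Z_N$. Let $\Pi e_x=\sum_j\ell_j(x)e_{x_j}$ be the projection of $e_x$ onto the span of the $e_{x_j}$. Adjoining $x$ multiplies the Gram determinant by $\|e_x-\Pi e_x\|^2$, so

$$\mathbb E\int\|e_x-\Pi e_x\|_\mu^2\,d\rho(x)=Z_{N+1}/Z_N\le(N+1)\Lambda_N.$$

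Projection cannot increase a Gram determinant. Hence $|\ell_j(x)|^2\mathcal D(x_1,\dots,x_N)$ is at most the determinant with $x_j$ replaced by $x$. Integrating gives $\mathbb E\|\ell_j\|_\rho^2\le1$.

By Markov's inequality, some choice of points has integrated squared residual at most $3(N+1)\Lambda_N$ and $\sum_j\|\ell_j\|_\rho^2\le3N$. Take $c_j=\int h\ell_j\,d\rho$. Both claims follow from Cauchy–Schwarz. ∎

**Lemma A.4 (Leverage).** For $\kappa>0$, put $Q(\omega)=\langle(G_m+\kappa)^{-1}z_\omega,z_\omega\rangle$. For every $N$,

$$\mathbb E\int\frac Q{1+Q}\,d\mu\le\frac Nm+\frac{\Lambda_N}\kappa.$$

*Proof.* We use the exchangeability argument of Mourtada and Rosasco (2022). By the Sherman–Morrison formula and symmetry, the left side equals

$$(m+1)^{-1}\,\mathbb E\operatorname{tr}\big[G_{m+1}(G_{m+1}+\kappa)^{-1}\big].$$

Compute the trace in an eigenbasis of $L$. Bound the operator by $\mathrm{Id}$ on the first $N$ vectors and by $G_{m+1}/\kappa$ on the rest. Finally, use $\mathbb EG_{m+1}=(m+1)L$. ∎

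We also use the ridge identity

$$\min_{w\in\mathbb C^m}\Big\{\Big\|f-\sum_lw_lz_{\omega_l}\Big\|^2+\kappa|w|^2\Big\}=\kappa\langle(G_m+\kappa)^{-1}f,f\rangle. \tag{2}$$

## B Proof of the Lower Bound

### B.1 Proof of Lemma 4.5

**Step 1: the spectrum.** The nonzero eigenvalues of $L$ are those of $\int K_x\otimes K_x\,d\rho$, which is additive in $\rho$. The Gram matrix of the head has off-diagonal row sums at most $2\sum_{j\ge1}e^{-8j^2}<0.01$. Hence every member of the family satisfies

$$\lambda_k\ge\frac{0.99(1-\tau)}{20k},\qquad \lambda_{k+1}\le\frac1{1000k}+\tau.$$

This proves the gap bound.

Under $\rho$, the origin has mass at least $0.94$, so $\lambda_1\ge0.94$. Choose the sign of $\psi_1$ so that $\psi_1(0)\ge0$. Cauchy–Schwarz gives

$$|g_{\psi_1}(\omega)-\rho(\{0\})\psi_1(0)|\le\sqrt{0.06}<1/4.$$

Since $\|g_{\psi_1}\|_\mu=\sqrt{\lambda_1}>0.96$, we get $\rho(\{0\})\psi_1(0)>0.71$. Therefore $1/3\le\operatorname{Re}g_{\psi_1}\le1$ everywhere.

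**Step 2: good frequencies.** Call the frequencies *good* if both of the following hold.

- They all lie in $[-t,t]$.
- Every signed sum of two or four of them, with repetitions allowed, either cancels identically or has modulus at least $m^{-5}$.

The first condition fails with probability at most $1/t$. Each non-cancelling sum is Gaussian with variance at least one, and there are $O(m^4)$ such sums. Thus the frequencies are good with probability $1-o(1)$.

For $m^{-5}\le|\xi|\le4t$, summing a geometric series gives

$$\Big|\int e^{\mathrm i\xi y}d\nu(y)\Big|\le\frac1{m^8|\sin(\xi\sigma/2)|}\le4tm^{-3}.$$

Write $f\in\mathcal F_m$ as $\sum_{\xi\in\{\pm\omega_l\}}w_\xi e^{\mathrm i\xi x}$, with $w_{-\xi}=\overline{w_\xi}$. Expand $f^2$ and $f^4$, and use $|w|_1^2\le2m|w|^2$ on the non-cancelling terms. For good frequencies this gives

$$\int f^2d\nu=(1+o(1))|w|^2,\qquad \int f^4d\nu\le(3+o(1))|w|^4. \tag{3}$$

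By the Paley–Zygmund inequality, $\nu(|f|\ge|w|/2)\ge1/6$.

Now run the learner on $\rho$. Let $f\in V$ represent the $L^2(\rho)$ projection of $\psi_1$ onto $V$, and let $w$ be its coefficient vector. Then $\|f\|_\rho\le1$.

**Step 3: small coefficients.** Suppose the frequencies are good and $|w|\le2/\tau$. Define $h(x)=\theta a_x/\rho(\{x\})$ on the support of $\rho$. Then $|h|\le1$ and $g_h=\theta g$. By (1), Step 1 and $g+\gamma/10\ge0$,

$$\langle h,\psi_1\rangle=\frac\theta{\lambda_1}\int g\operatorname{Re}g_{\psi_1}d\mu\ge\theta\Big(\frac\gamma3-\frac\gamma{10}\Big).$$

On the other hand, $|w|_1\le2\sqrt{2m}/\tau\le\tau^{-2}$, so $|\langle h,f\rangle|\le\theta\gamma/10$. Hence $\|\psi_1-f\|_\rho\ge\theta\gamma/8$. Since $\lambda_1-\lambda_{k+1}\ge1/2$, Lemma A.1 gives $\mathcal E_\rho(V)\ge\theta^2\gamma^2/128$.

In the feature-limited case, (3) gives $1\ge\|f\|_\rho^2\ge\tau|w|^2/2$. The coefficients are then small whenever the frequencies are good, and the proof is complete.

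**Step 4: large coefficients.** In the sample-limited case, we are done if Step 3 applies with probability at least $1/3$. Otherwise, with probability at least $1/2$, the frequencies are good and $|w|>2/\tau$. On this event, an independent $y\sim\nu$ satisfies $|f(y)|\ge1/\tau$ with probability at least $1/6$.

For such $y$, the Rayleigh quotient of $f$ under $\rho_y$ is at most

$$\frac{(\int|f|\,d\rho_y)^2}{\int f^2d\rho_y}\le\frac{(1+\tau|f(y)|)^2}{\tau f(y)^2}\le4\tau.$$

Lemma A.1 gives $\mathcal E_{\rho_y}(V)\ge1/(50k)$. This exceeds $\theta^2\gamma^2/128$, because $\theta\gamma\le\theta\sum|a_x|\le1/(1000k)$.

Finally, $\rho_y^n\ge(1-\tau)^n\rho^n\ge\rho^n/2$ as measures. Averaging over $y$, the learner run on some $\rho_y$ fails with probability at least $\frac12\cdot\frac16\cdot\frac12=\frac1{24}$. ∎

### B.2 Proof of Lemma 4.6

Put $T_{R+1}=t$ and $T_l=(1+b_l/N_l)T_{l+1}$, so that $T_0=T$. Let $P_l$ be the least number of the form $2^j\cdot8t$, with $j\ge0$, that is at least $4T_l$. Then $P_l\le8T_l\le16T_{l+1}$. Set $\sigma_l=2\pi/P_l$. If $T\le2t$, then $P_l=8t$ and $\sigma_l=\sigma$.

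**Windows.** We use powers of the sinc function, in the manner of Ingham (1934). Let $q=\lceil b_l\rceil$ and $v=8/(T_l-T_{l+1})$. Let $Y_l$ have density proportional to $(\sin(vy)/(vy))^{2q}$. Comparing the regions $|vy|\ge4$ and $|vy|\le1$ gives

$$\mathbb P\big(|Y_l|\ge(T_l-T_{l+1})/2\big)\le4(4\sin1)^{-2q}\le e^{-b_l}.$$

Define

$$\chi_l(\omega)=\mathbb P\big(|\omega-Y_l|\le(T_l+T_{l+1})/2\big).$$

This function is even and continuous, and it decays at least quadratically. Its Fourier transform is supported in $[-\Omega_l,\Omega_l]$, where $\Omega_l=2qv\le32N_l/T_{l+1}$. Also $\chi_l\ge1-e^{-b_l}$ on $[-T_{l+1},T_{l+1}]$.

The events defining $\chi_l(\omega+jP_l)$ are disjoint for different integers $j$. Therefore

$$\sum_j\chi_l(\omega+jP_l)\le1,\qquad \sum_{j:\,|\omega+jP_l|\ge T_l}\chi_l(\omega+jP_l)\le e^{-b_l}. \tag{4}$$

**Recursion.** Start from $g_{-1}=1$ and put

$$g_l(\omega)=g_{l-1}(\omega)-\sum_j(g_{l-1}\chi_l)(\omega+jP_l).$$

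Set $d_0=g_0$, and $d_l=g_l-g_{l-1}$ for $l\ge1$.

The Fourier coefficients of a periodization are samples of the Fourier transform. By induction, $d_l$ is therefore a trigonometric polynomial with frequencies in $\sigma_l\mathbb Z$, of modulus at most

$$\sum_{i\le l}\Omega_i\le43N_l/T_{l+1}\le110N_l\sigma_l.$$

Property 1 follows from (4), since for $\omega\in[T,2T]$ every translate $\omega+jP_0$ has modulus at least $T$.

For the other two properties, we show by induction that $\|g_l\|_\infty\le2$, and that $|g_l|\le4e^{-b_l}$ on $[-T_{l+1},T_{l+1}]$. On that interval,

$$|g_l(\omega)|\le2(1-\chi_l(\omega))+2\sum_{j\ne0}\chi_l(\omega+jP_l)\le4e^{-b_l}.$$

For $l\ge1$ and arbitrary $\omega$, split the sum defining $d_l$ according to whether $|\omega+jP_l|<T_l$. The induction hypothesis and (4) give

$$|d_l|\le4e^{-b_{l-1}}+2e^{-b_l}\le6e^{-b_{l-1}}.$$

Since $b_{l+1}\ge b_l+2$, summing yields

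$$\|g_l-d_0\|_\infty\le7e^{-b_0}<1. \tag{5}$$

Thus $\|g_l\|_\infty\le2$, which closes the induction. ∎

### B.3 Proof of Theorem 4.2(a)

Put $C_1=1600$ and $\ell=2\log(1/\tau)$. We will choose parameters for Lemma 4.6, and a number $b$, such that

$$b_0\ge b\ge T^2,\qquad b_R\ge b+\ell,\qquad b_l\ge2\varphi(C_1N_{l+1})\ \text{ for }l<R. \tag{6}$$

Assume this for now. Take $g$ from Lemma 4.6, choose $D\in\sigma\mathbb Z\cap[4,5]$, and set

$$\theta=e^{-2\varphi(C_1N_0)},\qquad \gamma=\frac{e^{-T^2/2}}{10T}.$$

**The hypotheses of Lemma 4.5.** The polynomial $d_l$ has at most $221N_l$ coefficients, each bounded by $\|d_l\|_\infty$. Its contribution to $\theta\sum|a_x|$ is therefore at most

$$1326\,N_le^{-2\varphi(C_1N_l)}. \tag{7}$$

Since $N_0\ge2\log m$ and $\varphi$ grows at least like $\sqrt s$, we have $\sum_lN_le^{-\varphi(C_1N_l)}=o(1)$. This verifies the first hypothesis.

Next, $\mu([T,2T])\ge e^{-T^2/2}/(3T)$. By property 1, (5) and $b_0\ge T^2$, we get $\int g\,d\mu\ge\gamma$ and $g\ge-\gamma/10$. On $[-t,t]$, property 3 gives $|g|\le4\tau^2e^{-b}\le\tau^2\gamma/10$.

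**Membership in the class.** Fix a member $\tilde\rho$ of the hard family and an integer $N\ge N_*$. Let $S$ consist of:

- the head, together with $y$ if $\tilde\rho=\rho_y$;
- the frequencies of every $d_l$ with $C_1N_l\le N$;
- the support of $\nu$, if $C_1m^8\le N$.

An omitted level has $C_1N_l>N$, so by (7) the omitted levels have total mass $o(1)e^{-\varphi(N)}$. An omitted component $\tau\nu$ has mass $e^{-m^9}=o(1)e^{-N}$, since then $N<C_1m^8$. Hence $16\tilde\rho(S^c)\le e^{-\varphi(N)}$.

If only the first item is present, then $|S|\le k+1$ and $r(S)\le N$. Otherwise, $|S|\le k+1+296N/C_1\le N$. If in addition $T\le2t$, then apart from $y$ the set $S$ lies in $\{j\sigma:|j|\le110N/C_1\}$. This includes the head, whose indices are $O(t)$, because $N/C_1\ge t^2$. Thus $r(S)\le7\cdot221N/C_1\le N$.

By Lemma A.2, the family lies in $\mathcal P_\varphi$, and it lies in $\mathcal P'_\varphi$ when $T\le2t$. Lemma 4.5 now gives

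$$\log\frac1{\mathcal R}\le4C_1\varphi(N_0)+b+\log(12800b), \tag{8}$$

with the same bound for $\mathcal R'$ when $T\le2t$.

**Choice of parameters.** Let $a_0=1/(16C_1)$. Either $\eta\le a_0$ for all large $m$, or $\varphi(s)>a_0s$ for all $s$.

*Case 1: $\eta\le a_0$.* For a number $b\ge2\log m$ to be fixed below, put

$$N_0=b/\sqrt\eta,\qquad b_l=b+8C_1\varphi(N_l).$$

Let $R\ge0$ be the least index with $\varphi(N_R)\ge\ell$. Then $b_l/N_l\le\sqrt\eta+8C_1\eta\le1$ and $b_{l+1}\ge b_l+2$. Every requirement in (6) holds, except possibly $b\ge T^2$.

If $R\ge1$, then $\varphi(N_R)\le4\ell$. Hence, for any $R$,

$$I(N_0,N_R)\le I(\log m,\ell)+\int_\ell^\infty\frac{\min(\eta s,4\ell)}{s^2}ds=I(\log m,\ell)+\eta\log\frac{4e}\eta.$$

In the sample-limited case, $\ell\le3\log n$, and (I1) gives $I(\log m,\ell)\le J+\eta\log3$. In the feature-limited case, $\ell=2m^9$, and (I2) gives $I(\log m,\ell)\le10J$.

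Since $\varphi(N_l)/N_l\le I(N_{l-1},N_l)$ for $l\ge1$, it follows that

$$\log\frac Tt\le\sum_{l=0}^R\frac{b_l}{N_l}\le2\sqrt\eta+8C_1\big(\eta+I(N_0,N_R)\big)\le C_2(J+\sqrt\eta).$$

Here $C_2$ is absolute, and the right side does not depend on $b$. We can therefore take

$$b=2e^{2C_2(J+\sqrt\eta)}\log m\ge T^2.$$

Now $\varphi(N_0)\le\eta N_0=\sqrt\eta\,b$. Also $\eta\sqrt{\log m}$ is bounded below, so $\log(12800b)\le\sqrt\eta\,b$. Thus (8) gives

$$\log(1/\mathcal R)\le\big(1+(4C_1+1)\sqrt\eta\big)b\le2e^{C(J+\sqrt\eta)}\log m.$$

If $C_2(J+\sqrt\eta)\le\log2$, then $T\le2t$, and the bound holds for $\mathcal R'$ as well.

*Case 2: $\varphi(s)>a_0s$ for all $s$.* Take $R=0$, $b=4t^2$ and $b_0=N_0=b+\ell$. Then $T=2t$, condition (6) holds, and (8) gives $\log(1/\mathcal R')\le C\ell$. Moreover,

$$\frac\ell{\log m}\le3\Big(\frac{\min(m,\log n)}{\log m}\Big)^{10}\le3e^{10J/a_0}.$$

Since $\sqrt\eta\ge\sqrt{a_0}$, the claim follows after increasing $C$. ∎

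## C Proof of the Upper Bounds

### C.1 Proof of Lemma 4.7

**Step 1: scales.** Let $N_0$ be the largest power of four not exceeding $\frac14\min(m^{1/8},\log n)$. In this proof the scales decrease:

$$N_l=4^{-l}N_0,\qquad b_l=\varphi(N_l)/4,\qquad b_l/4\le b_{l+1}\le b_l/2.$$

By (I2), $I(\log m,\min(m^{1/8},\log n))\ge J/9$. Then (I1) gives $N_0\ge\log m$ and $I(\log m,N_0)\ge J/9-3$. By (I3), $\varphi(N_0)\ge e^{J/9-4}\log m$.

There is therefore a largest index $R\ge1$ with $b_R\ge e^{J/20}\log m$. In particular,

$$b_R\ge\max(u,12\log m).$$

By maximality, $\varphi(N_R)\le16e^{J/20}\log m$, so (I3) gives $I(\log m,N_R)\le J/20+4$. Since $J\ge J_0$,

$$\sum_{l<R}\frac{\varphi(N_l)}{N_l}\ge\frac12I(N_R,N_0)-1\ge\frac J{40}.$$

Define integers $M_0=16N_0$ and

$$M_{l+1}=M_l+\Big\lfloor\frac{M_lb_l}{128N_l}\Big\rfloor.$$

The number being rounded is at least one, so $\log(M_{l+1}/M_l)\ge\varphi(N_l)/(2048N_l)$. Also $M_{l+1}\le2M_l$ and $4^R\le N_0$. Consequently,

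$$M_R\ge e^{c_1J}M_0,\qquad M_R\le16m^{1/4}. \tag{9}$$

**Step 2: extending smallness.** We claim that, for $\|h\|_\rho\le1$,

$$\mu(|g_h|>e^{-b_0})\le m^{-1/2}\quad\Longrightarrow\quad\|g_h\|_\mu^2\le2e^{-u}. \tag{10}$$

Put $A=\{|g_h|>e^{-b_R}\}$. Since $|g_h|\le1$, it suffices to prove $\mu(A)<e^{-u}$. Suppose instead that $\mu(A)\ge e^{-u}$.

Lemma A.3 and Chebyshev's inequality give $N_l$-term exponential sums $p_l$, with coefficients of total modulus at most $2N_l$, such that

$$\mu(|g_h-p_l|>e^{-b_l})\le6N_le^{-2b_l}.$$

Take the coupling $(X,Y)$ of Lemma E.2, so that $Y\in A$ almost surely. Set $\xi_j=X+(j/M_R)(Y-X)$, and consider two bad events.

- The first is that $|g_h(\xi_j)|>e^{-b_0}$ for some $0\le j\le M_0$. By Lemma E.2 and (9), its probability is at most
$$(M_0+1)e^{uM_0/M_R}m^{-1/2}\le17m^{-1/8}.$$
- The second is that $|g_h-p_l|(\xi_j)>e^{-b_l}$ for some $l<R$ and $0\le j\le M_R$. Its probability is at most
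$$(M_R+1)e^u\sum_{l<R}6N_le^{-2b_l}\le me^{-b_R}.$$

Both probabilities are $o(1)$. Fix an outcome with $Y\in A$ for which neither event occurs.

We show by induction that $|g_h(\xi_j)|\le e^{-b_l}$ for $0\le j\le M_l$. This holds for $l=0$. If it holds for $l<R$, then $|p_l(\xi_j)|\le2e^{-b_l}$ on the same range. Lemma E.1 applies to the sequence $j\mapsto p_l(\xi_j)$. For $M_l<j\le M_{l+1}$, it gives

$$|g_h(\xi_j)|\le M_l^3e^{-2b_l/3}+e^{-b_l}\le2me^{-2b_l/3}\le e^{-b_l/2}\le e^{-b_{l+1}}.$$

At $l=R$ we obtain $|g_h(Y)|\le e^{-b_R}$, which contradicts $Y\in A$. This proves (10).

**Step 3: the sampled frequencies.** Put $\kappa=e^{-2b_0}$. Then $\kappa\ge e^{-N_0/2}\ge n^{-1/8}$. Lemma A.4 with $N=N_0$ gives

$$\mathbb E\,\mu(Q>1)\le2(m^{-7/8}+e^{-2b_0}).$$

Thus $\mu(Q>1)\le m^{-1/2}$ with probability $1-o(1)$.

On this event, let $h$ satisfy $\langle(\mathrm{Id}+G_m/\kappa)h,h\rangle\le1$. Then $\|h\|_\rho\le1$, and Cauchy–Schwarz gives $|g_h|^2\le\kappa Q$. So (10) applies, and by (1), $\langle Lh,h\rangle\le2e^{-u}$. ∎

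### C.2 Proof of Lemma 4.8

Let $\mathsf Av=v^\top\mathbf z(\cdot)$. The expectations of $\hat C$ and $\hat\Gamma$ are $C_m=\mathsf A^*\mathsf A$ and $\Gamma=\mathsf A^*L\mathsf A$. Let $F$ be the objective formed with these matrices. Expanding the square shows that

$$F(W)=\operatorname{tr}L-\|(\mathrm{Id}-\mathsf AWW^\top\mathsf A^*)L^{1/2}\|_{HS}^2.$$

Hence $F(W)\le\operatorname{tr}(P_VL)$ for $V=\operatorname{ran}(\mathsf AW)$, with equality if $\mathsf AW$ is an isometry.

Write $\operatorname{Re}\sum_lw_{jl}z_{\omega_l}=\mathsf Av_j$, where $|v_j|^2=m|w_j|^2$. Taking real parts does not increase the distance to $\psi_j$. The map sending the $j$th basis vector of $\mathbb R^k$ to $\mathsf Av_j$ is therefore within $1/2$ of an isometry. Its isometric polar factor is $\mathsf AW_0$, with $\|W_0\|_F\le B$. By Lemma A.1, $F(W_0)\ge\sum_{j\le k}\lambda_j-\epsilon$.

Each matrix averaged in Algorithm 1 has Frobenius norm at most one. By Chebyshev's inequality, with probability at least $0.999$,

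$$\|\hat C-C_m\|_F+\|\hat\Gamma-\Gamma\|_F\le C/\sqrt n.$$

On this event, $|\hat F-F|\le CB^4/\sqrt n$ throughout the feasible set. Comparing the maximizer with $W_0$ proves the lemma. ∎

### C.3 Proof of Theorem 4.2(c)

Put $m'=\lfloor m/2\rfloor$. Define $Q$ from the first $m'$ frequencies, with $\kappa=1$. Since $Q\le1$, Lemma A.4 gives $\mathbb E\int Q\,d\mu=O(N(m)/m)$.

For $j\le k$, use the next $m'$ frequencies to form

$$\tilde\psi_j=\frac1{m'\lambda_j}\sum_{l=m'+1}^{2m'}g_{\psi_j}(\omega_l)z_{\omega_l}.$$

This is an unbiased estimate of $\psi_j$, and its coefficient vector has squared norm at most $1/(m'\Delta^2)$. By independence, the residual $r_j=\psi_j-\tilde\psi_j$ satisfies

$$\mathbb E\langle(G_{m'}+1)^{-1}r_j,r_j\rangle\le\frac{\mathbb E\int Q\,d\mu}{m'\Delta^2}=O\big(N(m)/m^2\big).$$

Approximate each $r_j$ with the first $m'$ features, using (2). By Markov's inequality, with probability at least $0.999$, the squared errors and the squared norms of these new coefficients sum to $O(N(m)/m^2)$. Lemma 4.8 then applies with $\epsilon=O(N(m)/m^2)$ and $B=O(1)$. ∎

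### C.4 Proof of Theorem 4.2(b)

Take $c\le c_1/3$. If $J<J_0$, then $e^{cJ}\le2$. Part (c) and $n\ge m$ give $\mathcal R\le m^{-1/4}$, which suffices.

Now let $J\ge J_0$, so that $u\ge2\log m$. Since $\lambda_j\psi_j\otimes\psi_j\preceq L$, Lemma 4.7 gives, with probability $1-o(1)$,

$$\kappa\langle(G_m+\kappa)^{-1}\psi_j,\psi_j\rangle\le2e^{-u}/\Delta\qquad(j\le k).$$

Put $\epsilon=2ke^{-u}/\Delta$, and note that $4m\epsilon\le1$. By (2), Lemma 4.8 applies with this $\epsilon$ and $B=\kappa^{-1/2}$. Since $B^4\le n^{1/4}$, we obtain $\mathcal R=O(e^{-u}+n^{-1/4})$.

Finally, (I1) gives $e^J\le\log n/\log m$, so $u\le\frac14\log n$. Therefore $\mathcal R\le e^{-u/2}=m^{-\exp(c_1J)/8}$. ∎

## D Proofs of the Corollaries

A learner can ignore frequencies, so both minimax risks are nonincreasing in $m$.

*Proof of Corollary 4.3.* For the upper bounds we may replace $a$ by $\min(a,1)$. Part (a) is Theorem 4.2(c) with $N(m)=O(\log m)$. Part (d) is Theorem 4.2(b) with $J=a\log(m/\log m)$.

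For (b), suppose $n^{1/8}\le m\le n$. Then $\eta=a$ and $J\le a\log8$. For small $a$, Theorem 4.2(a) gives $\mathcal R'\ge m^{-2(1+C_3\sqrt a)}$, with $C_3$ absolute. Take $m=\lfloor n^{1/4-(C_3+1)\sqrt a}\rfloor$.

For (c), put $c_a=e^{-600a}/32$ and $m=\lfloor n^{c_a}\rfloor$. This is the sample-limited case. We apply Lemma 4.5 with

$$Z=\tfrac14\sqrt{\log n},\qquad q=\Big\lceil\frac{\log n}{200a}\Big\rceil,\qquad g(\omega)=\sin^{2q}(\omega/Z),\qquad \theta=\gamma=n^{-0.1}.$$

The frequencies of $g$ are $2j/Z$ for $|j|\le q$, and $\sum|a_x|=1$. We have $g\ge0$ everywhere, and $g\ge1/2$ when $|\omega/Z-\pi/2|\le(2q)^{-1/2}$. Hence $\int g\,d\mu\ge n^{-\pi^2/128-o(1)}\ge\gamma$. On $[-t,t]$,

$$g\le(32c_a)^q\le n^{-3}\le\tau^2\gamma/10.$$

Choose $D$ to be a multiple of $2/Z$. Each member of the hard family is then supported on one point and a progression with $2q+1$ terms. By Lemma A.2, $\Lambda'_N=0$ for $N\ge15q$. For $N_*\le N<15q$, apply that lemma to the head and the extra point to get $2\Lambda'_N\le16\theta\le e^{-15aq}$. The family therefore lies in $\mathcal P'_\varphi$, and Lemma 4.5 gives the claim. ∎

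*Proof of Corollary 4.4.* In (a), $\eta\to0$ and $J\le\eta\log(1/\beta)$. In (c), convergence of the integral forces both $\eta\to0$ and $J\to0$. In each case, parts (a) and (c) of Theorem 4.2 match. Part (b) follows from parts (a) and (b) of the theorem, since $\eta\le1$. ∎

## E Auxiliary Results

The first lemma applies Turán's device of truncating the inverse of an annihilator (Turán, 1984) to a Blaschke product.

**Lemma E.1 (Extrapolation).** Let $p(j)=\sum_{r=1}^Nc_r\xi_r^{\,j}$, with $|\xi_r|=1$ and $\sum|c_r|\le2N$. Let $1\le b\le N$, and let $M\ge16N$ and $1\le s\le Mb/(128N)$ be integers. If $|p(j)|\le2e^{-b}$ for $0\le j\le M$, then

$$|p(j)|\le M^3e^{-2b/3}\qquad\text{for }M<j\le M+s.$$

*Proof.* Put $\beta=b/M$, and define $v_l=e^{-\beta l}p(M+s-l)$ for $l\ge0$. Let $\mathsf U$ be the backward shift on $\ell^2$. Use the hypothesis for $s\le l\le M+s$, and $|p|\le2N$ beyond that range. This gives

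$$\|\mathsf U^sv\|^2\le4(M+1)e^{-2b}+\frac{4N^2e^{-2b}}{e^{2\beta}-1}\le10MN^2e^{-2b}. \tag{11}$$

The sequence $v$ is a combination of eigenvectors of $\mathsf U$ with eigenvalues $\alpha_r=e^{-\beta}\overline{\xi_r}$. Hence $\mathcal B(\mathsf U)v=0$, where

$$\mathcal B(z)=\prod_{r=1}^N\frac{z-\alpha_r}{1-\overline{\alpha_r}z}.$$

For $y>0$, the function $1/\mathcal B$ is analytic on $|z|\le e^{-\beta-y}$. On this disc,

$$|1/\mathcal B|\le\Big(\frac{\sinh(\beta+y/2)}{\sinh(y/2)}\Big)^N\le e^{N\beta\coth(y/2)}\le e^{N\beta(1+2/y)}.$$

Let $q$ be the Taylor polynomial of $1/\mathcal B$ of degree $s-1$. Apply Cauchy's estimates with $y=\sqrt{2N\beta/s}$. On the unit circle,

$$|q|\le s\exp\big(s\beta+N\beta+\sqrt{8N\beta s}\big)\le s\exp\Big(\frac b{128}+\frac b{16}+\frac b4\Big).$$

Write $1-\mathcal Bq=z^sH$. The function $H$ is analytic near the closed unit disc, and $|\mathcal B|=1$ on the circle. Thus $\|H(\mathsf U)\|\le\|H\|_\infty\le1+\|q\|_\infty$.

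Since $v=H(\mathsf U)\mathsf U^sv$, inequality (11) gives, for $M<j\le M+s$,

$$|p(j)|\le e^{\beta s}\|v\|\le2sN\sqrt{10M}\,e^{-43b/64}\le M^3e^{-2b/3}.\qquad∎$$

**Lemma E.2 (Segments).** Let $A\subset\mathbb R^d$ be a Borel set with $\mu(A)>0$. There is a coupling of $X\sim\mu$ and $Y\sim\mu(\cdot\mid A)$ such that, for all $s\in[0,1]$ and all Borel sets $E$,

$$\mathbb P\big((1-s)X+sY\in E\big)\le\mu(A)^{-s}\mu(E).$$

*Proof.* We use the following form of the Brenier–McCann theorem (McCann, 1997, Sections 1 and 4). Let $X$ have density $f_0$, and let $f_1$ be another probability density. There is a convex function $\Phi$ such that $Y=\nabla\Phi(X)$ has density $f_1$. For each $s\in[0,1]$, the variable $X_s=(1-s)X+sY$ has a density $f_s$, and almost surely

$$f_0(X)=f_s(X_s)\det\big((1-s)\mathrm{Id}+sD^2\Phi(X)\big),$$

where $D^2\Phi\succeq0$ is the Alexandrov Hessian.

Take $f_0$ to be the Gaussian density and $f_1=f_0\mathbf 1_A/\mu(A)$. By the arithmetic–geometric mean inequality, the determinant above is at least $(\det D^2\Phi(X))^s=(f_0(X)/f_1(Y))^s$. Log-concavity of $f_0$ then gives

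$$f_s(X_s)\le\mu(A)^{-s}f_0(X)^{1-s}f_0(Y)^s\le\mu(A)^{-s}f_0(X_s).$$

Thus $f_s\le\mu(A)^{-s}f_0$ almost everywhere. Integrating over $E$ completes the proof. ∎
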